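\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\F{{\mathcal{F}}}
\def\CC{{\mathcal{C}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{\bf Sharp Smoothness and Robustness Bounds for Deep Neural Networks with $L_{2,\infty}$ Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yu and Gao gave lower bounds for the dihedral angles and the robust radius of a deep neural network (DNN) with Relu activation and $L_{2,\infty}$ normalization. This paper strengthens both results. Let $L$ be the depth, $n$ the width, $c$ the norm bound, and $P=c^Ln^{(L-1)/2}$. The smallest dihedral angle that a generic DNN can have is determined exactly. It is then shown that the normalization controls the whole graph. If the input carries Gaussian noise of level $s$, then with probability at least $2\Phi(-tP/s)$ the graph lies between two paraboloids of curvature $1/t$ that touch it over the input, where $\Phi$ is the normal distribution function. This bound is attained for every $L\ge3$, every width and every input dimension. It implies that the sum of all dihedral angle defects, weighted by the input density, is at most $\sqrt{2/\pi}\,P/s$. A sharp inequality is also proved for the robust radius. For noisy data it raises the guaranteed average radius from order $1/P$ to the optimal order $\sqrt{s/P}$.

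\vskip 10pt
\noindent
{\bf Keywords}. Deep neural network, $L_{2,\infty}$ normalization, dihedral angle, total curvature, robust radius, zonotope.
\end{abstract}

\section{Introduction}

A deep neural network (DNN) with Relu activation computes a piecewise linear function. Its graph is a polyhedral surface, which may have exponentially many faces in terms of the depth \cite{MPCB}. Such a function can oscillate rapidly, and a small change of the input can then change the prediction. Yu and Gao \cite{YG} proposed to prevent this by the $L_{2,\infty}$ normalization, which requires every row of every weight matrix to have Euclidean norm at most $c$. They estimated the dihedral angles of the graph, the robust radius, and the Rademacher complexity of the resulting networks.

This paper concerns their first two estimates. For depth $L$ and width $n$, put
\begin{equation}\label{eq-KP}
K=c^Ln^{(L-2)/2},\qquad P=c^Ln^{(L-1)/2}=\sqrt n\,K.
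\end{equation}
We obtain three improvements.
(1) The optimal bound for a single dihedral angle is found (Theorem \ref{th-one}).
(2) The bound for two adjacent faces is extended to a sharp curvature bound for the whole graph (Theorem \ref{th-main}). This is our main result. It controls the angle between faces that need not be adjacent, and also the sum of all the angles (Theorem \ref{th-sum}).
(3) At noisy inputs, the guaranteed robust radius is improved from order $P^{-1}$ to the optimal order $P^{-1/2}$ (Theorems \ref{th-rad} and \ref{th-mean}).
For Gaussian noise, the bounds in (2) and (3) do not depend on the input dimension, and they depend on $L$ and $n$ only through $P$. We now compare these results with earlier work.

Call $\pi-\theta$ the {\em defect} of a dihedral angle $\theta$. Theorem 3.1 of \cite{YG} states that each defect is at most $2\arctan(\sqrt K/2)$ for generic parameters. We show that the optimal bound is at most $2\arctan(K/2)$ and tends to this value as the width grows. So the bound in \cite{YG} can be improved from order $\sqrt K$ to order $K$ when $K<1$, and it needs correction when $K>1$.

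A bound for each angle does not make a graph smooth, because many small bends may accumulate. Stronger statements are known in special situations. For one input variable and one hidden layer, the norm of the weights controls the total variation of the derivative \cite{SESS}. Nakhleh and Nowak \cite{NN} recently showed that, for one input variable, depth enlarges the path norm ball only by a constant factor. They deduced that deep networks of bounded norm have no high frequencies along any line. This is the closest earlier result, and the univariate case of Theorem \ref{th-sum} should be regarded as a form of it. For networks with random parameters, Hanin and Rolnick \cite{HR} bounded the volume of the boundaries between linear regions in terms of the number of neurons. Also for random parameters, Bartlett, Bubeck and Cherapanamjeri \cite{BBC} proved that wide networks of constant depth are locally almost linear.

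We prove a second order form of local linearity for {\em every} normalized DNN $\F$. At most inputs $x$, the inequality
$$|\F(x+y)-\F(x)-\nabla\F(x)\cdot y|\le \|y\|^2/(2t)$$
holds simultaneously for all $y$. For inputs with Gaussian noise we find the largest possible probability of the exceptional set. We also bound the total curvature of the graph in every codimension (Theorem \ref{th-codim}).

The standard lower bound for the robust radius is the margin divided by a Lipschitz constant \cite{HA,TSS}; see \cite{BPPB} for a recent survey. Theorems 4.1 and 4.2 of \cite{YG} are of this kind. Certificates based on curvature \cite{SF} require smooth activation functions, and randomized smoothing \cite{CRK} certifies a new classifier obtained by voting. Our bound concerns the Relu network itself. At a typical noisy input, its robust radius is at least a constant times the geometric mean of the noise level and the bound given by the Lipschitz constant $P$. Some randomness of the input is necessary for such a gain (Remark \ref{rem-clean}).

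The proofs use several known ideas. The decomposition of a DNN into two convex functions follows Zhang, Naitzat and Lim \cite{ZNL}. Measuring the set of points touched by paraboloids is the Alexandrov--Bakelman--Pucci method from elliptic equations \cite{CC,Savin}. The link between Hessians and mixed volumes in Lemma \ref{lem-mixed} appears in \cite{ADM}. The dimension disappears from our bounds because all slopes of the convex parts lie in one zonotope of controlled size. The Pr\'ekopa--Leindler inequality then reduces this zonotope to a segment.

Section \ref{sec-2} relates normalized DNNs to convex functions and proves the key estimate. Section \ref{sec-3} treats the angles of the graph, and Section \ref{sec-4} treats robustness. Section \ref{sec-5} lists what remains open.

\section{$L_{2,\infty}$ normalization and convex functions}
\label{sec-2}

This section fixes the notation and reduces the study of a DNN to that of a convex function.

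\subsection{The normalized DNN}

Write $\sigma(a)=\max(a,0)$, and let $\|\cdot\|$ be the Euclidean norm. A DNN $\F:\R^d\to\R^{n_L}$ of depth $L\ge2$ and width $n$ is given by
$$z_1=W_1x+b_1,\qquad z_{l+1}=W_{l+1}\sigma(z_l)+b_{l+1}\quad(1\le l<L),\qquad \F(x)=z_L,$$
where $z_1,\dots,z_{L-1}\in\R^n$. The coordinates of $z_l$, viewed as functions of $x$, are the {\em neurons} of layer $l$. They are {\em hidden} if $l<L$. The coordinates of $x$ are $x_1,\dots,x_d$.

\begin{define}
$\F$ is {\em normalized} if every row of every $W_l$ has norm at most $c$. The biases are arbitrary.
\end{define}

All our examples come from the following construction.

\begin{lemma}\label{lem-real}
Let $G_0(x)=a_0+\sum_{j=1}^na_j\sigma(w_j\cdot x+\beta_j)$, where $\|w_j\|=1$ and $\sum_{j=1}^na_j^2\le K^2$. Put $G=G_0$ if $L=2$ and $G=\sigma(G_0)$ if $L\ge3$. Then every map whose coordinates have the form $\pm G+{\rm const}$ is computed by a normalized DNN. In particular, $G_0=a_0\pm P\sigma(x_1+\beta)$ is allowed.
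\end{lemma}
\begin{proof}
Take $c(w_j\cdot x+\beta_j)$ as the neurons of layer $1$. Give each neuron of layer $2$ the row $(c/K)(a_1,\dots,a_n)$ and the bias $c^2a_0/K$, so that it equals $(c^2/K)G_0$. Give each later neuron the row $(c/\sqrt n)(1,\dots,1)$ and bias $0$. Since $c^2(c\sqrt n)^{L-2}=K$, each output equals $G$. The signs and the constants can be adjusted in the last layer. For the final assertion, take $n$ equal terms with $a_j=\pm P/n$.
\end{proof}

\subsection{Convex parts of a DNN}

A {\em zonotope} will mean a finite sum of segments $Z=\sum_j[-v_j,v_j]\subset\R^d$. Its {\em size} is $|Z|=\sum_j\|v_j\|$. Let $\CC(Z)$ be the set of maxima of finitely many affine functions whose gradients lie in $Z$. This set is closed under maxima and under addition of constants. If $u\in\CC(Z)$, $u'\in\CC(Z')$ and $a,a'\ge0$, then $au+a'u'\in\CC(aZ+a'Z')$.

The next lemma uses the recursion of \cite{ZNL}, started symmetrically, and keeps track of the slopes.

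\begin{lemma}\label{lem-dc}
Let $z$ be a neuron in layer $l$ of a normalized DNN. There is a zonotope $Z$ with $|Z|\le\frac12c(c\sqrt n)^{l-1}$ such that each of $z$ and $\sigma(z)$ is a difference of two functions in $\CC(Z)$.
\end{lemma}
\begin{proof}
If $z=p-q$ with $p,q\in\CC(Z)$, then $\sigma(z)=\max(p,q)-q$. So it suffices to treat $z$, by induction on $l$. If $z=w\cdot x+b$, take $p=z/2$, $q=-z/2$ and $Z=[-w/2,w/2]$.

Otherwise $z=b+\sum_ja_j(p_j-q_j)$, where $p_j,q_j\in\CC(Z_j)$ come from the previous layer. With $a_j^\pm=\sigma(\pm a_j)$, take
$$p=b+\sum_j(a_j^+p_j+a_j^-q_j),\qquad q=\sum_j(a_j^+q_j+a_j^-p_j),\qquad Z=\sum_j|a_j|Z_j.$$
The size bound follows from $\sum_j|a_j|\le c\sqrt n$.
\end{proof}

For an output neuron we get $|Z|\le P/2$. In particular, each output is $P$-Lipschitz. For classification we need to make all the outputs convex at once.

\begin{lemma}\label{lem-multi}
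Let $\F=(\F_1,\dots,\F_{n_L})$ be normalized, with $n_L\ge2$, and put $Q=\sqrt{n_L/2}\,P$. There are a function $h$ and a zonotope $Z$ with $|Z|\le Q$ such that $\F_i+h\in\CC(Z)$ for all $i$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-dc}, $\F_i=b_{L,i}+\sum_ja_{ij}(p_j-q_j)$, where $W_L=(a_{ij})$, $p_j,q_j\in\CC(Z_j)$ and $|Z_j|\le\frac12c(c\sqrt n)^{L-2}$. Let $M_j=\max_ia_{ij}$, $m_j=\min_ia_{ij}$ and $h=\sum_j(M_jq_j-m_jp_j)$. Then
$$\F_i+h=b_{L,i}+\sum_j\big[(a_{ij}-m_j)p_j+(M_j-a_{ij})q_j\big]\in\CC(Z),\qquad Z=\sum_j(M_j-m_j)Z_j.$$
Since $(M_j-m_j)^2\le2\sum_ia_{ij}^2$, the Cauchy--Schwarz inequality gives $\sum_j(M_j-m_j)\le c\sqrt{2nn_L}$. Hence $|Z|\le Q$.
\end{proof}

\subsection{Smooth points of a convex function}

Let $\xi$ be a standard Gaussian vector in $\R^d$, and let $\Phi$ be the standard normal distribution function. For $s>0$, denote the density of $s\xi$ by $\gamma_s$.

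\begin{define}
A random vector $X\in\R^d$ is {\em $s$-noisy} if $X=X_0+s\xi$, where $X_0$ is any random vector independent of $\xi$. It is {\em $\Lambda$-regular} if it has a density $\rho$ with $\int|\rho(x+y)-\rho(x)|\,dx\le\Lambda\|y\|$ for all $y$.
\end{define}

An $s$-noisy vector has a continuous density and is $\Lambda$-regular with $\Lambda=\int|\partial_1\gamma_s|=\sqrt{2/\pi}/s$. A uniform point of $[0,1]^d$ is $\Lambda$-regular with $\Lambda=2\sqrt d$, because the integral above is then at most $2\sum_i|y_i|$.

\begin{define}
Let $f:\R^d\to\R$ and $t>0$. A point $x$ is {\em $t$-smooth} for $f$ if there is $g\in\R^d$ such that
$$|f(x+y)-f(x)-g\cdot y|\le\frac{\|y\|^2}{2t}\qquad\hbox{for all }y\in\R^d.$$
The set of these points is denoted by $A_t(f)$.
\end{define}

At such a point $f$ is differentiable and $g=\nabla f(x)$. If $f$ is Lipschitz, then $A_t(f)$ is closed.

We use the Pr\'ekopa--Leindler inequality \cite{Gardner} in the following form. Let $\lambda_1,\dots,\lambda_m>0$ have sum $1$, and let $f,f_1,\dots,f_m\ge0$ be integrable on $\R^d$. If $f(\sum_j\lambda_jy_j)\ge\prod_jf_j(y_j)^{\lambda_j}$ for all $y_1,\dots,y_m\in\R^d$, then $\int f\ge\prod_j(\int f_j)^{\lambda_j}$.

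\begin{lemma}\label{lem-key}
Let $u\in\CC(Z)$ and $t>0$.

(1) If $X$ is $s$-noisy, then $\Pr[X\in A_t(u)]\ge2\Phi(-t|Z|/s)$.

(2) If $X$ is $\Lambda$-regular, then $\Pr[X\in A_t(u)]\ge1-t\Lambda|Z|$.
\end{lemma}
\begin{proof}
We may assume $|Z|>0$. Write $u=\max_i\ell_i$, where the $\ell_i$ are affine with distinct gradients $g_i\in Z$. Define
$$D_i=\Big\{y:\ \ell_i(y)+\frac t2\|g_i\|^2\ge\ell_j(y)+\frac t2\|g_j\|^2\hbox{ for all }j\Big\}.$$
These polyhedra cover $\R^d$ and overlap in null sets. If $y\in D_i$ and $y'\in D_j$, adding the two defining inequalities gives $(g_i-g_j)\cdot(y-y')\ge0$. So $y+\lambda g_i=y'+\lambda g_j$ is impossible for $\lambda>0$ and $i\ne j$. Thus, for each $\lambda>0$, the translates $D_i+\lambda g_i$ are pairwise disjoint.

Let $x\in D_i+tg_i$. For every $j$,
$$\ell_i(x)-\ell_j(x)\ge\frac t2\big(\|g_j\|^2-\|g_i\|^2\big)+tg_i\cdot(g_i-g_j)=\frac t2\|g_i-g_j\|^2.$$
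Hence $u(x)=\ell_i(x)$, and for every $y$,
$$\ell_j(x+y)-\ell_i(x+y)\le(g_j-g_i)\cdot y-\frac t2\|g_i-g_j\|^2\le\frac{\|y\|^2}{2t}.$$
Therefore $0\le u(x+y)-\ell_i(x+y)\le\|y\|^2/(2t)$, and $x\in A_t(u)$. If $X$ has density $\rho$, we obtain
\begin{equation}\label{eq-tile}
\Pr[X\in A_t(u)]\ge\sum_i\int_{D_i}\rho(y+tg_i)\,dy.
\end{equation}

(1) By conditioning on $X_0$ and translating $u$, we may assume $\rho=\gamma_s$. The right side of \eqref{eq-tile} is at least $\int f$, where $f(y)=\min_{g\in Z}\gamma_s(y+tg)$. Put $a=t|Z|$ and write $tZ=\sum_j\lambda_j[-aw_j,aw_j]$, with unit vectors $w_j$ and weights $\lambda_j>0$ of sum $1$. Let
$$f_j(y)=\min_{|b|\le a}\gamma_s(y+bw_j).$$
Every point of $tZ$ has the form $\sum_j\lambda_jb_jw_j$ with $|b_j|\le a$. Since $\gamma_s$ is log-concave,
$$\gamma_s\Big(\sum_j\lambda_j(y_j+b_jw_j)\Big)\ge\prod_jf_j(y_j)^{\lambda_j}.$$
So $f(\sum_j\lambda_jy_j)\ge\prod_jf_j(y_j)^{\lambda_j}$. Integrating first over $w_j^\perp$ gives
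$$\int f_j=\int_\R\frac1{\sqrt{2\pi}\,s}e^{-(|r|+a)^2/(2s^2)}\,dr=2\Phi(-a/s).$$
The Pr\'ekopa--Leindler inequality now yields $\int f\ge2\Phi(-a/s)$.

(2) Mollification preserves $\Lambda$-regularity and approximates $\rho$ in $L^1$. So we may assume that $\rho$ is smooth. By Fatou's lemma, $\int|v\cdot\nabla\rho|\le\Lambda\|v\|$ for all $v$. Write $Z=\sum_j[-v_j,v_j]$ and $\psi=\sum_j|v_j\cdot\nabla\rho|$. Then $|g_i\cdot\nabla\rho|\le\psi$ and $\int\psi\le\Lambda|Z|$. By the disjointness of the translates,
$$1-\sum_i\int_{D_i}\rho(y+tg_i)\,dy=\sum_i\int_{D_i}\big[\rho(y)-\rho(y+tg_i)\big]dy\le\int_0^t\Big(\sum_i\int_{D_i+\lambda g_i}\psi\Big)d\lambda\le t\Lambda|Z|.$$
Together with \eqref{eq-tile}, this gives (2).
\end{proof}

\section{Geometry of the graph of a normalized DNN}
\label{sec-3}

In this section $\F$ is normalized and $n_L=1$. We begin with two adjacent faces and then pass to the whole graph.

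Fix a finite polyhedral complex that subdivides $\R^d$ and on whose cells $\F$ is affine. A {\em ridge} is a cell $\tau$ of codimension $1$. The two faces of the graph that meet over $\tau$ form a dihedral angle $\theta_\tau\in(0,\pi]$. A face with gradient $g$ has the upward unit normal $\nu(g)=(-g,1)/\sqrt{1+\|g\|^2}$, and the defect $\pi-\theta_\tau$ is the angle between the two normals.

\subsection{The angle between two adjacent faces}

\begin{lemma}\label{lem-angle}
Let $g,g'\in\R^d$. The angle between $\nu(g)$ and $\nu(g')$ equals $\arctan v+\arctan(J-v)$ for some $v,J$ with $|v|\le\|g\|$ and $0\le J\le\|g-g'\|$. For all $v\in\R$ and $J\ge0$,
$$\arctan v+\arctan(J-v)\le2\arctan(J/2)\le J.$$
\end{lemma}
\begin{proof}
Write $g'=g+J_0w$ with $\|w\|=1$ and $J_0\ge0$, and write $g=h-v_0w$ with $h\perp w$. The normals are positive multiples of $(-h,1)+v_0(w,0)$ and $(-h,1)+(v_0-J_0)(w,0)$. So the formula holds with $(v,J)=(v_0,J_0)/\sqrt{1+\|h\|^2}$. The expression $\arctan v+\arctan(J-v)$ is the integral of $1/(1+r^2)$ over an interval of length $J$. It is largest when the interval is centered at $0$.
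\end{proof}

The next lemma is a precise form of the genericity used in \cite{YG}; compare \cite{HR}.

\begin{lemma}\label{lem-generic}
Fix the weights. For almost all biases, the points at which two hidden neurons vanish lie in finitely many affine subspaces of codimension $2$. For $d=1$ this means that there are no such points.
\end{lemma}
\begin{proof}
Fix one of the finitely many activation patterns, and replace each $\sigma$ by the corresponding factor $0$ or $1$. The $i$-th hidden neuron becomes $a_i\cdot x+\beta_i$. Here $a_i$ depends only on the weights. The linear map from the hidden biases to $(\beta_i)$ is triangular with unit diagonal, so it is invertible.

Let $i\ne j$. If $a_i,a_j$ are linearly independent, the two functions vanish together on a subspace of codimension $2$. Otherwise they have a common zero only if $(\beta_i,\beta_j)$ lies in a fixed proper subspace of $\R^2$. This happens for a null set of biases.
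\end{proof}

For $n\ge2$, define
$$\Delta_n(K)=\max\Big\{\arctan v+\arctan(J-v):\ J\ge0,\ J^2+\frac{v^2}{n-1}\le K^2\Big\}.$$

\begin{theorem}\label{th-one}
Let $n\ge2$. For any normalized weights and almost all biases, every ridge satisfies
$$\theta_\tau\ge\pi-\Delta_n(K)\ge\pi-2\arctan(K/2).$$
For all $c,n,L,d$, there are normalized weights for which the angle $\pi-\Delta_n(K)$ occurs for a nonempty open set of biases.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-generic}, at most one hidden neuron vanishes at some relative interior point of $\tau$. If none does, then $\theta_\tau=\pi$. Otherwise let it be $z_{k,j}$. Near this point $z_k$ is affine and $\F=\sum_i\beta_i\sigma(z_{k,i})+{\rm const}$. The matrices $W_1,\dots,W_{L-1}$ have operator norm at most $c\sqrt n$. Hence
$$\|\nabla z_{k,i}\|\le A:=c(c\sqrt n)^{k-1},\qquad\|\beta\|\le c(c\sqrt n)^{L-k-1}=K/A.$$
Let $g$ be the gradient of $\F$ on the side where $\sigma(z_{k,j})=0$, and let $g'$ be the gradient on the other side. Then $\|g-g'\|\le A|\beta_j|$ and $\|g\|^2\le A^2(n-1)\sum_{i\ne j}\beta_i^2$. So $\|g-g'\|^2+\|g\|^2/(n-1)\le K^2$, and Lemma \ref{lem-angle} gives both inequalities.

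For sharpness, let $(v,J)$ attain the maximum. Apply Lemma \ref{lem-real} to
$$G_0=1+|v|+J\sigma(x_1)-\sum_{j=2}^n\frac v{n-1}\sigma(x_1+1).$$
The slopes on the two sides of $x_1=0$ are $-v$ and $J-v$, so the defect is $\Delta_n(K)$. All hidden neurons but one are positive there. A small change of the biases therefore moves this ridge without changing the two slopes.
\end{proof}

\begin{remark}
The two bounds for the defect in \cite[Theorem 3.1]{YG} equal $\arctan\sqrt K$ and $2\arctan(\sqrt K/2)$, and the second is the larger. Taking $v=J/2$ and $J=K\sqrt{(4n-4)/(4n-3)}$ shows that $\Delta_n(K)\to2\arctan(K/2)$ as $n\to\infty$. So the statement in \cite{YG} fails when $K>1$ and $n$ is large. The failure persists under small changes of all the parameters, and a translation moves the ridge into $[0,1]^d$.
\end{remark}

\subsection{The angle between two arbitrary faces}

A zigzag with small slopes has a small Lipschitz constant and small defects. Yet it has no $t$-smooth point if its period is short enough. The main theorem shows that a normalized DNN cannot behave like this. From now on, no genericity is assumed.

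\begin{theorem}\label{th-main}
Let $\F$ be a normalized DNN with one output, and let $t>0$.

(1) If $X$ is $s$-noisy, then
$$\Pr[X\in A_t(\F)]\ge2\Phi(-tP/s).$$
For all $L\ge3$ and all $c,n,d,s,t$, equality holds for some $\F$ and $X$.

(2) If $X$ is $\Lambda$-regular, then $\Pr[X\in A_t(\F)]\ge1-t\Lambda P$.

(3) If $x,x'\in A_t(\F)$, then the angle between the normals of the faces over $x$ and $x'$ is at most $\|\nabla\F(x)-\nabla\F(x')\|\le\|x-x'\|/t$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-dc}, $\F=p-q$ with $p,q$ convex, where $u=p+q$ belongs to $\CC(Z)$ for a zonotope with $|Z|\le P$. Let $x\in A_t(u)$, and let $g_p,g_q$ be subgradients of $p,q$ at $x$. Their sum is a subgradient of $u$, so it equals $\nabla u(x)$. The two remainders
$$p(x+y)-p(x)-g_p\cdot y,\qquad q(x+y)-q(x)-g_q\cdot y$$
are nonnegative and have sum at most $\|y\|^2/(2t)$. Hence their difference has absolute value at most $\|y\|^2/(2t)$. Thus $A_t(u)\subset A_t(\F)$, and the inequalities in (1) and (2) follow from Lemma \ref{lem-key}.

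For equality, take $X=s\xi$ and
\begin{equation}\label{eq-clamp}
\F(x)=\sigma\big(tP^2-P\sigma(x_1+tP/2)\big),
\end{equation}
which is allowed by Lemma \ref{lem-real}. Its slope jumps by $P$ in absolute value at each of the two ridges $x_1=\pm tP/2$. Points on these ridges are not $t$-smooth. Any other $x$ with $0<|x_1|<tP$ lies at a distance $r\in(0,tP/2)$ from one of them. Let $y$ be the normal step of length $tP$ across this ridge. It does not cross the other ridge, so
$$|\F(x+y)-\F(x)-\nabla\F(x)\cdot y|=P(tP-r)>tP^2/2=\|y\|^2/(2t).$$
Therefore $\Pr[X\in A_t(\F)]\le\Pr[|s\xi_1|\ge tP]=2\Phi(-tP/s)$.

For (3), let $\ell,\ell'$ be the tangent affine functions at $x\ne x'$, with gradients $g,g'$. Put $m=(x+x')/2$, and let $\|v\|=\|x-x'\|/2$. By the parallelogram law,
$$|(\ell-\ell')(m\pm v)|\le\frac{\|m\pm v-x\|^2+\|m\pm v-x'\|^2}{2t}=\frac{2\|v\|^2}t.$$
Subtracting the values at $m+v$ and $m-v$ gives $|(g-g')\cdot v|\le2\|v\|^2/t$. The direction of $v$ is arbitrary, so $\|g-g'\|\le\|x-x'\|/t$. Lemma \ref{lem-angle} bounds the angle by $\|g-g'\|$.
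\end{proof}

\subsection{The sum of all dihedral angles}

Letting $t\to0$ in Theorem \ref{th-main} bounds all the defects together. Integrals over a cell are taken with respect to the Lebesgue measure of its own dimension, which is the counting measure for a vertex.

\begin{theorem}\label{th-sum}
Let $X$ be $\Lambda$-regular with a lower semicontinuous density $\rho$. Then
$$\sum_{{\rm ridges}\ \tau}(\pi-\theta_\tau)\int_\tau\rho\le\Lambda P.$$
In particular, the sum is at most $\sqrt{2/\pi}\,P/s$ if $X$ is $s$-noisy, and
$$\sum_{{\rm ridges}\ \tau}(\pi-\theta_\tau)\vol_{d-1}\big(\tau\cap(0,1)^d\big)\le2\sqrt d\,P.$$
\end{theorem}
\begin{proof}
For each ridge $\tau$, let $w_\tau$ be a unit normal and $J_\tau$ the norm of the jump of $\nabla\F$. Choose a compact subset $\tau'$ of its relative interior. Near $\tau'$, the function $\F$ differs from an affine function by $\pm J_\tau\sigma(w_\tau\cdot x+\beta_\tau)$. For small $t$, the slabs
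$$\{x+trw_\tau:\ x\in\tau',\ |r|<J_\tau/2\}$$
are pairwise disjoint. They also miss $A_t(\F)$, as a normal step of length $tJ_\tau$ across the ridge shows, exactly as for \eqref{eq-clamp}. By Theorem \ref{th-main}(2),
$$\sum_\tau\int_{\tau'}\int_{-J_\tau/2}^{J_\tau/2}\rho(x+trw_\tau)\,dr\,dx\le\Lambda P.$$
Let $t\to0$ and use Fatou's lemma and lower semicontinuity. Then let $\tau'$ exhaust the relative interior of $\tau$. We get $\sum_\tau J_\tau\int_\tau\rho\le\Lambda P$. Finally, $\pi-\theta_\tau\le J_\tau$ by Lemma \ref{lem-angle}.
\end{proof}

\begin{remark}
For $\rho=\gamma_s$ and the DNN \eqref{eq-clamp}, the sum tends to $\sqrt{2/\pi}\,\arctan(P)/s$ as $t\to0$. Letting $P\to0$ shows that the constant $\sqrt{2/\pi}$ cannot be lowered for any $L\ge3$, $n$ and $d$.
\end{remark}

\subsection{Angles in higher codimension}

The graph also bends over cells of codimension $k\ge2$. We measure this by rounding the corner. Fix a smooth radial probability density $\varphi$ supported in the unit ball. Let $\tau$ be a cell of codimension $k$ with normal space $N_\tau$. For $x$ in its relative interior, put
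$$\F_\tau(y)=\lim_{\eta\downarrow0}\frac{\F(x+\eta y)-\F(x)}\eta,\qquad G_\tau=\F_\tau*\varphi.$$
These functions do not depend on $x$, and $\nabla G_\tau$ is constant in the directions parallel to $\tau$.

\begin{define}
The {\em exterior angle} $\alpha_\tau$ is the $k$-dimensional area, counted with multiplicity, swept out by the unit normal $\nu(\nabla G_\tau(y))$ as $y$ runs over $N_\tau$.
\end{define}

For a ridge, $\alpha_\tau=\pi-\theta_\tau$. For a convex corner, $\alpha_\tau$ is the solid angle of the normal cone. For other corners it may depend on $\varphi$, and our bound holds for every choice.

For a symmetric matrix $B$, let $S_k(B)$ be the $k$-th elementary symmetric function of the absolute values of its eigenvalues. The Jacobian of $\nabla G_\tau$ on $N_\tau$ is $S_k(\nabla^2G_\tau)$, and $\nu$ is $1$-Lipschitz by Lemma \ref{lem-angle}. Hence
\begin{equation}\label{eq-alpha}
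\alpha_\tau\le\int_{N_\tau}S_k(\nabla^2G_\tau(y))\,dy.
\end{equation}

We recall three facts on intrinsic volumes $V_k$ \cite{Schneider}. They are monotone under inclusion of compact convex sets. If $B_R$ is the ball of radius $R$ about $0$ and $\kappa_j$ is the volume of the unit ball in $\R^j$, then Steiner's formula reads
$$\vol(B_R+\lambda C)=\sum_{k=0}^d\lambda^kV_k(C)\kappa_{d-k}R^{d-k}.$$
For $Z=\sum_j[-v_j,v_j]$, one has $V_k(Z)=2^k\sum_{j_1<\dots<j_k}\|v_{j_1}\wedge\dots\wedge v_{j_k}\|\le(2|Z|)^k/k!$.

\begin{lemma}\label{lem-mixed}
Let $u$ be smooth and convex, with bounded Hessian and with all gradients in $Z$. Then, for $1\le k\le d$,
$$\int S_k(\nabla^2u)\,\gamma_s\le\frac1{k!}\Big(\sqrt{\frac2\pi}\,\frac{|Z|}s\Big)^k.$$
\end{lemma}
\begin{proof}
Let $v(x)=\max_{y\in B_R}(x\cdot y-\|y\|^2/2)$. This function is convex, and $\nabla v$ is the projection onto $B_R$. For $\lambda>0$, put $f=v+\lambda u$ and let $f^*$ be its convex conjugate. The support function of $\dom f^*$ is $\lim_{r\to\infty}f(rx)/r$ \cite[Theorem 13.3]{Rock}, which is additive in $f$. So the closure of $\dom f^*$ is $B_R+\lambda C$, where $C\subset Z$ is the closure of $\dom u^*$.

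The fiber $(\nabla f)^{-1}(g)=\partial f^*(g)$ is a single point for almost all $g\in\dom f^*$, and it is empty outside $\dom f^*$. The area formula for the Lipschitz map $\nabla f$ therefore gives
$$\int_{\R^d}\det(\nabla^2v+\lambda\nabla^2u)=\vol(B_R+\lambda C).$$
Both Hessians are positive semidefinite, so the integrand is a polynomial in $\lambda$ with nonnegative coefficients. Inside $B_R$, the coefficient of $\lambda^k$ is $S_k(\nabla^2u)$. Comparing coefficients gives
$$\int_{B_R}S_k(\nabla^2u)\le V_k(Z)\kappa_{d-k}R^{d-k}.$$
Write $\gamma_s(x)=\psi(\|x\|)$ and integrate this inequality against $-\psi'(R)\,dR$. The left side becomes $\int S_k(\nabla^2u)\gamma_s$. The right side becomes $V_k(Z)\int_{\R^{d-k}}\psi(\|x\|)\,dx=V_k(Z)(2\pi s^2)^{-k/2}$, and the bound for $V_k(Z)$ finishes the proof.
\end{proof}

\begin{theorem}\label{th-codim}
Let $\rho$ be the continuous density of an $s$-noisy vector. For $1\le k\le d$,
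$$\sum_{{\rm codim}\,\tau=k}\alpha_\tau\int_\tau\rho\le\frac1{k!}\Big(\sqrt{\frac2\pi}\,\frac Ps\Big)^k.$$
\end{theorem}
\begin{proof}
Take $u=p+q$ as in the proof of Theorem \ref{th-main}, so that $u\pm\F$ are convex. Let $u^\eta$ and $\F^\eta$ be the convolutions with $\eta^{-d}\varphi(\cdot/\eta)$. At any point, $A=\nabla^2u^\eta$ and $B=\nabla^2\F^\eta$ satisfy $-A\preceq B\preceq A$. In an orthonormal eigenbasis of $B$, the principal submatrices satisfy $-A_I\preceq B_I\preceq A_I$, and hence $|\det B_I|\le\det A_I$. Summing over $|I|=k$ gives $S_k(B)\le S_k(A)$. Since $\rho$ is a mixture of translates of $\gamma_s$, Lemma \ref{lem-mixed} yields
\begin{equation}\label{eq-moll}
\int S_k(\nabla^2\F^\eta)\,\rho\le\frac1{k!}\Big(\sqrt{\frac2\pi}\,\frac Ps\Big)^k.
\end{equation}

Fix $R>0$ and a compact subset $\tau'$ of the relative interior of each cell $\tau$ of codimension $k$. For small $\eta$, the tubes $\{x+\eta y:x\in\tau',\ y\in N_\tau\cap B_R\}$ are pairwise disjoint. On them $\nabla^2\F^\eta(x+\eta y)=\eta^{-1}\nabla^2G_\tau(y)$. So the left side of \eqref{eq-moll} is at least
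$$\sum_\tau\int_{\tau'}\int_{N_\tau\cap B_R}S_k(\nabla^2G_\tau(y))\,\rho(x+\eta y)\,dy\,dx.$$
Let $\eta\to0$, then let $R$ and $\tau'$ increase, and apply \eqref{eq-alpha}.
\end{proof}

\begin{exam}
Let $d\ge n$, $\rho=\gamma_s$ and $\F=(P/n)\sum_{j=1}^n\sigma(x_j)$, which is allowed by Lemma \ref{lem-real}. Keep $P$ and $k$ fixed and let $n\to\infty$. All gradients have norm at most $P/\sqrt n$, so each cell of codimension $k$ has exterior angle $(1+o(1))(P/n)^k$, uniformly. These cells fill $\binom nk$ coordinate subspaces, each of weight $(2\pi s^2)^{-k/2}$. The sum in Theorem \ref{th-codim} therefore tends to $2^{-k}$ times the bound.
\end{exam}

\section{Robustness of a normalized DNN}
\label{sec-4}

We now apply Lemma \ref{lem-key} to classification. We first bound the robust radius at one input and then its average.

Let $n_L\ge2$. The DNN predicts the index of its largest output. Let $H(x)\ge0$ be the largest output minus the second largest, and let $r_x\in[0,\infty]$ be the distance from $x$ to the set $\{H=0\}$. The prediction is constant on the open ball of radius $r_x$ about $x$. So a lower bound for $r_x$ is also a lower bound for the radius defined in \cite{YG}. For two outputs, the Lipschitz estimate is $r_x\ge H(x)/(2P)$. Throughout, $\F$ is fixed before the random input is drawn.

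\begin{lemma}\label{lem-rad}
Suppose that $u_i=\F_i+h$ is convex for every $i$, and let $u=\max_iu_i$. If $x\in A_t(u)$, then $r_x^2\ge tH(x)/2$.
\end{lemma}
\begin{proof}
We may assume $H(x)>0$ and $r_x<\infty$. Let $i$ be the prediction at $x$, and let $x+y$ be a nearest point of $\{H=0\}$. The output $\F_i$ remains the largest along the segment, so $u_j(x+y)=u_i(x+y)$ for some $j\ne i$. Since $u_i=u$ near $x$, the vector $g=\nabla u(x)$ is the gradient of $u_i$ at $x$.

Consider the convex function $\psi(v)=u_j(x+v)-u(x)-g\cdot v$. By the definition of $H$, we have $\psi(0)\le-H(x)$. By the convexity of $u_i$, we have $\psi(y)\ge0$. Since $u_j\le u$ and $x\in A_t(u)$, we have $\psi(2y)\le2r_x^2/t$. Hence
$$0\le2\psi(y)\le\psi(0)+\psi(2y)\le-H(x)+2r_x^2/t,$$
as required.
\end{proof}

\begin{theorem}\label{th-rad}
Let $\F$ be normalized, $Q=\sqrt{n_L/2}\,P$ and $\lambda>0$. The inequality
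\begin{equation}\label{eq-rad}
r_X\ge\sqrt{\frac{\lambda H(X)}{2Q}}
\end{equation}
holds with probability at least $2\Phi(-\lambda/s)$ if $X$ is $s$-noisy, and at least $1-\Lambda\lambda$ if $X$ is $\Lambda$-regular. For $n_L=2$ and all $c,n,L,d,s,\lambda$, the probability $2\Phi(-\lambda/s)$ is attained.
\end{theorem}
\begin{proof}
Take $h$ and $Z$ from Lemma \ref{lem-multi}. Then $u=\max_i(\F_i+h)\in\CC(Z)$ and $|Z|\le Q$. Apply Lemmas \ref{lem-key} and \ref{lem-rad} with $t=\lambda/Q$.

If $n_L=2$, then $Q=P$. Take $X=s\xi$ and $\F_1=-\F_2=P\sigma(x_1+\lambda)-P\lambda$, which is allowed by Lemma \ref{lem-real}. Here $r_x=|x_1|$ and $H(x)=2P|\max(x_1,-\lambda)|$. Outside the null set $\{x_1=0\}$, inequality \eqref{eq-rad} holds exactly when $|x_1|\ge\lambda$.
\end{proof}

As in \cite{YG}, we now take $n_L=2$ and express the average radius through the loss. Let $(X,Y)$ be a labeled random input with $Y\in\{1,2\}$, and let $T=\F_Y(X)-\F_{3-Y}(X)$ be its margin.

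\begin{define}
The {\em robust radius} and the {\em robust volume} of $\F$ are
$$r_\F=\E\big[r_X{\bf 1}_{T>0}\big],\qquad V_\F=\E\big[\kappa_dr_X^d{\bf 1}_{T>0}\big].$$
\end{define}

When $(X,Y)$ is uniform on a training set, these are the measures of \cite[Definition 4.1]{YG}, up to the treatment of ties. If fresh Gaussian noise of level $s$ is added to the samples, then $X$ is $s$-noisy. The robustness experiments in \cite{YG} use this kind of noise.

The square loss $(1-\F_Y)^2+\F_{3-Y}^2$ is at least $\ell(T)$, where $\ell(a)=\frac12\sigma(1-a)^2$. The cross entropy after Softmax equals $\ell(T)$, where $\ell(a)=\ln(1+e^{-a})$. In both cases $\ell$ is convex and nonincreasing.

\begin{theorem}\label{th-mean}
Let $\F$ be normalized with $n_L=2$, and let its expected loss be at most $\epsilon$. Choose $a>0$ with $\ell(a)>\epsilon$, and put $\omega=1-\epsilon/\ell(a)$. If $X$ is $\Lambda$-regular, then
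$$r_\F\ge\frac{\sqrt2}3\,\omega^{3/2}\sqrt{\frac a{\Lambda P}}\qquad\hbox{and}\qquad V_\F\ge\kappa_dr_\F^d.$$
In particular, if $X$ is $s$-noisy, then
$$r_\F\ge\frac{\omega^{3/2}}2\sqrt{\frac{as}P}=\frac{\omega^{3/2}\sqrt{as}}{2\,c^{L/2}\,n^{(L-1)/4}}.$$
\end{theorem}
\begin{proof}
Markov's inequality gives $\Pr[T\ge a]\ge\omega$, and on this event $H(X)=T\ge a$. For $r>0$, Theorem \ref{th-rad} with $\lambda=2Pr^2/a$ shows that
$$\Pr[T>0\hbox{ and }r_X\ge r]\ge\omega-2\Lambda Pr^2/a.$$
Integrating over $0<r<\sqrt{\omega a/(2\Lambda P)}$ gives the first bound. The bound for $V_\F$ is Jensen's inequality. For the last bound, use $\Lambda=\sqrt{2/\pi}/s$ and $\frac{\sqrt2}3(\pi/2)^{1/4}>\frac12$.
\end{proof}

The next example shows that the order $\sqrt{s/P}$ is optimal for every fixed $\epsilon\in(0,\ell(0))$.

\begin{exam}
Choose $a>0$ and $\delta\in(0,\frac12]$ with $\ell(a)+\delta\ell(0)\le\epsilon$, taking $a=1$ for the square loss. For odd $N$, put $n=4N$ and $w=\delta s/N$, and choose $c$ so that $P=2aN^2/(\delta s)$. Let $y_j=s\tan\frac{\pi j}{N+1}$ for integers $|j|\le(N-1)/2$, and let
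$$f(x)=a-\frac aw\sum_j\big[\sigma(x_1-y_j+w)-2\sigma(x_1-y_j)+\sigma(x_1-y_j-w)\big].$$
The points $y_j$ are at least $\pi s/(N+1)\ge2w$ apart. So $0\le f\le a$, $f=0$ when $x_1=y_j$, and $f=a$ outside $N$ slabs of width $2w$. After splitting each middle term in two, $f/2$ has $n$ terms with coefficients $\pm P/n$. By Lemma \ref{lem-real}, $\F=(\frac{1+f}2,\frac{1-f}2)$ is a normalized DNN of any prescribed depth.

Take $X=s\xi$ and $Y=1$. The slabs have probability at most $2Nw/(\sqrt{2\pi}s)\le\delta$, so the expected loss is at most $\epsilon$. The mean value theorem for $\tan$ gives $r_x\le\pi s(1+x_1^2/s^2)/(N+1)$. Hence
$$r_\F\le\frac{2\pi s}N=2\pi\sqrt{\frac{2a}\delta}\sqrt{\frac sP},$$
and $P\to\infty$ as $N\to\infty$.
\end{exam}

\begin{remark}\label{rem-clean}
Without regularity of $X$, the order $1/P$ cannot be improved. For $0<\epsilon<\ell(0)$, the Lipschitz estimate and Jensen's inequality give $r_\F\ge\E T/(2P)\ge\ell^{-1}(\epsilon)/(2P)$. Equality holds for $X=0$, $Y=1$ and $\F=(\frac{1+f}2,\frac{1-f}2)$, where $f=\ell^{-1}(\epsilon)+2P\max(x_1,-\beta)$ and $\beta$ is large. Theorems 4.1 and 4.2 of \cite{YG} are stated with the Lipschitz constant $K$ in place of $P=\sqrt nK$. This example shows that the factor $\sqrt n$ is needed there.
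\end{remark}

\begin{remark}
For one output, the zonotope built in Lemma \ref{lem-dc} has size equal to half of the path norm $|W_L|\cdots|W_2|\,\bar w$, a quantity going back to \cite{NTS}. Here absolute values are taken entrywise, and $\bar w$ is the vector of row norms of $W_1$. So the inequalities in Theorems \ref{th-main}--\ref{th-codim} hold for arbitrary widths and weight matrices, including convolutional ones, with $P$ replaced by the path norm. For two outputs, the inequalities of this section hold with $2P$ replaced by the path norm of $\F_1-\F_2$.
\end{remark}

\section{Conclusion}
\label{sec-5}

We have strengthened the smoothness and robustness theorems of Yu and Gao in three ways.
(1) The optimal bound for one dihedral angle is $\pi-\Delta_n(K)$.
(2) The normalization bounds the curvature of the graph outside an exceptional set, whose largest probability under Gaussian noise is known exactly for $L\ge3$. It also bounds the weighted sum of the exterior angles in every codimension.
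(3) On noisy data, the guaranteed average robust radius has order $\sqrt{s/P}$, and this order is optimal.
Yu and Gao asked how the curvature of the graph of a DNN can be constrained effectively. In the sense of (2), their normalization already does so.

Two questions remain open. The first is the best constant in Theorem \ref{th-codim} for $k\ge2$, which we have determined only up to a factor $2^k$. The second concerns the uniform distribution on $[0,1]^d$ without noise. There our bounds involve $\Lambda=2\sqrt d$, and we do not know whether this dependence on $d$ is necessary.

\end{document}
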